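# ANGO: Anchored Greedy Optimization for Semidefinite Programming at a Rate Set by the Initial Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bilateral greedy method (BILGO) of Hao, Yuan and Ghanem minimizes an $L$-smooth convex function over the positive semidefinite cone with error $\mathcal O(1/k)$, using one leading eigenvector per iteration. The constant in this bound, as in its later refinements, is at least of order $L(\operatorname{tr}M^*)^2$, however close the initial point $M^0$ is to the solution $M^*$. In this paper we replace the trace by the distance $\Delta=\|M^*-M^0\|_*$. Our *anchored greedy optimization* method (ANGO) starts from any positive semidefinite $M^0$ and reaches error $\epsilon$ in $\mathcal O\big(J(L\Delta^2/\epsilon+s\log(h_0/\epsilon))\big)$ iterations, each with one gradient and $J+1$ leading eigenvectors. Here $h_0$ is the initial error, $s$ bounds the number of negative eigenvalues of $M^*-M^0$, and $J$ is logarithmic in the condition number of $M^0$ on its range. No growth or complementarity condition is needed. The bound does not involve the dimension, even when both matrices have full rank. We show that it is optimal up to logarithmic factors for low-rank updates of $M^0$, and that bilateral updates cannot achieve it.

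*Keywords:* Semidefinite Programming, Frank-Wolfe Algorithm, Leading Eigenvector, Warm Start, Metric Learning

## 1. Introduction

Semidefinite programs arise in metric learning, manifold learning and matrix completion. Let $\Omega$ be the cone of $d\times d$ positive semidefinite (PSD) matrices. We consider

$$\min_{M\in\Omega}F(M),\tag{1}$$

where $F$ is differentiable and, for some $L>0$ and all $X,Y\in\Omega$,

$$0\le F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle\le\tfrac L2\|Y-X\|_F^2.\tag{2}$$

Several families of methods apply to Eq (1). **(i)** Projected gradient methods have error bounds proportional to the squared distance from $M^0$ to a solution $M^*$, but they need full eigendecompositions. **(ii)** Bilateral methods [1, 2, 3, 4, 5] use the update $M\leftarrow\alpha M+\beta vv^T$ with a leading eigenvector $v$. Theorem 2 of Hao, Yuan and Ghanem [1] bounds the error of BILGO by $4C/(k+3)$, and its argument requires $C\ge\frac L2(\operatorname{tr}M^*)^2$. The explicit bound for conic descent is $2L(\operatorname{tr}M^*)^2/(k+2)$ [3, 4]. **(iii)** Block and pairwise methods [6, 7, 8, 9] converge linearly on the spectrahedron under quadratic growth or strong convexity, at a cost that increases with the rank of $M^*$.

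The guarantees in (ii) and (iii) thus depend on the size of the solution, even when only a small correction of $M^0$ is required. That situation is common: $M^0$ may solve a nearby problem, or it may be a prior metric such as the identity.

This paper makes three contributions. **(i)** Under Eq (2) alone, we give a leading-eigenvector method whose $\mathcal O(1/k)$ term is governed by $\|M^*-M^0\|_*^2$. For $M^0=0$ it recovers the order of the bound in [1]. For other starting points the gain is unbounded, and it is of order $d^2$ in the application of Section 5. **(ii)** We prove that the difference of two PSD matrices splits into rank-one exchanges with no loss in trace norm, which is what lets eigenvectors detect progress. **(iii)** We give lower bounds that match up to logarithmic factors.

Section 2 describes and analyzes the method, and Section 3 treats its implementation. Section 4 relates it to earlier work. Section 5 gives an application, Section 6 proves the lower bounds, and Section 7 concludes.

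## 2. ANGO algorithm

**Mathematical Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The pseudoinverse of $X$ is $X^\dagger$, and $(\cdot)_+$ is the positive part of a number or a symmetric matrix. A symmetric matrix is *supported on* a subspace $U$ if its range lies in $U$. Projectors are orthogonal, and $P_U$ is the projector onto $U$.

Fix $m>0$ and an integer $J\ge1$ such that all positive eigenvalues of $M^0$ lie in $[m,4^Jm)$, and put $\alpha_j=4^jm$ for $1\le j\le J$. One can take $J=1+\lfloor\log_4\kappa\rfloor$, where $\kappa$ is the ratio of the largest to the smallest positive eigenvalue. In particular $J=1$ for the zero matrix, the identity, or any multiple of a projector.

The matrix $bb^T-aa^T$ is the symmetric part of $(b-a)(b+a)^T$. Computing its two eigenvalues gives

$$\|bb^T-aa^T\|_*=|b-a|\,|b+a|.\tag{3}$$

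Our first lemma shows that such exchanges suffice to move between any two PSD matrices.

**Lemma 1.** *For $X,Y\in\Omega$ there are finitely many vectors $a_i,b_i$ with $a_i^Tb_i\ge0$ such that*

$$X=\sum_ia_ia_i^T,\qquad Y=\sum_ib_ib_i^T,\qquad\sum_i\|b_ib_i^T-a_ia_i^T\|_*=\|Y-X\|_*.$$

**Proof:** Let $T=X+(Y-X)_+=Y+(X-Y)_+$, and work on the range of $T$. The matrices $T^{-1/2}XT^{-1/2}$ and $T^{-1/2}YT^{-1/2}$ lie between $0$ and $I$, so each is a convex combination of projectors. Taking products of the weights, we write this pair as a convex combination of pairs $(P,P')$ of projectors.

For each such pair we apply Jordan's two-projection theorem [10]: the space is an orthogonal sum of subspaces of dimension at most two, invariant under $P$ and $P'$, on each of which both projectors have rank at most one. Let $i$ index a pair $(P,P')$ of weight $t$ together with one of its subspaces, whose projector is $E_i$. Put

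$$T_i=tT^{1/2}E_iT^{1/2},\quad X_i=tT^{1/2}PE_iT^{1/2},\quad Y_i=tT^{1/2}P'E_iT^{1/2}.$$

These matrices sum to $T$, $X$ and $Y$. Moreover $X_i=a_ia_i^T\preceq T_i$ and $Y_i=b_ib_i^T\preceq T_i$, where the signs can be chosen so that $a_i^Tb_i\ge0$. Since $Y_i-X_i=(T_i-X_i)-(T_i-Y_i)$,

$$\sum_i\|Y_i-X_i\|_*\le\operatorname{tr}(T-X)+\operatorname{tr}(T-Y)=\|Y-X\|_*.$$

The triangle inequality gives the reverse bound. □

ANGO changes $M^0$ only on a small subspace $U$. Let $S=(M^0)^{1/2}$, let $\Pi$ be the projector onto $\{q\in\operatorname{range}S:Sq\in U\}$, and put $M_U=S\Pi S$. This is the classical shorted operator [11]. It is supported on $U$ and satisfies $0\preceq M_U\preceq M^0$.

**Lemma 2.** *If $D$ is supported on $U$, then $M^0+D\succeq0$ if and only if $M_U+D\succeq0$.*

**Proof:** The range of $\Pi$ is the orthogonal complement of $SU^\perp$ in the range of $S$. Hence $x^TM_Ux=\min_{y\perp U}|S(x+y)|^2$. Since $Dy=0$ for $y\perp U$, we get $x^T(M_U+D)x=\min_{y\perp U}(x+y)^T(M^0+D)(x+y)$. □

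The method has two further ingredients. The first is a penalty that anchors the iterates at $M^0$. For $n\ge1$ let

$$\psi_n(D)=\frac L2\min_{E=E^T}\Big(\frac{\|E\|_*^2}{n}+\|D-E\|_F^2\Big),\qquad\Phi_n(X)=F(X)+\psi_n(X-M^0).\tag{4}$$

As a Moreau envelope, $\psi_n$ is convex with $L$-Lipschitz gradient. It is homogeneous of degree two and nonincreasing in $n$, and $0\le\psi_n(D)\le L\|D\|_*^2/(2n)$.

The second ingredient is an eigenvalue problem that searches for a good exchange at scale $\alpha$. Given an iterate $X$ and a gradient $G$, take any $R_\alpha$ with $R_\alpha R_\alpha^T=X(I+X/\alpha)^{-1}$ and set

$$H_\alpha=-\begin{pmatrix}0&\sqrt\alpha\,R_\alpha^TG\\ \sqrt\alpha\,GR_\alpha&\alpha G+5L\alpha^2I\end{pmatrix}.\tag{5}$$

Throughout, $c=30000$. We have not tried to optimize this constant.

**Algorithm 1** ANGO Method

*Input:* $M^0\in\Omega$, $L$, and integers $s\ge1$, $k_0\ge0$. Set $U_0=\{0\}$. For $k=0,1,2,\dots$:

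1. Set $n_k=s+(k-k_0)_+/(2cJ)$, $X=M^k$ and $G=\nabla\Phi_{n_k}(X)$.
2. Compute a unit leading eigenvector $v$ of $-G$.
3. Compute leading eigenpairs of $H_{\alpha_1},\dots,H_{\alpha_J}$. Let $\alpha$ be the scale with the largest eigenvalue, and let $(q,p)$ be its unit eigenvector.
4. Set $U_{k+1}=U_k+\operatorname{span}\{v,R_\alpha q,p\}$.
5. Call $Z$ *admissible* if it is supported on $U_{k+1}$ and $X+Z\succeq0$. Set $M^{k+1}=X+Z$ for the admissible $Z$ that minimizes $\langle G,Z\rangle+L\|Z\|_F^2$.

By induction $M^k\in\Omega$, and $M^k-M^0$ is supported on $U_k$, which has dimension at most $3k$. Step 5 has a closed form, given in Section 3.

Fix an iteration, and write $n=n_k$ and $U=U_{k+1}$. Let $-\nu\le0$ be the minimum in Step 5, and put

$$\lambda=\sqrt{L\nu},\qquad\delta=\sqrt{\nu/L},\qquad w(a)=a^TX^\dagger a,\qquad g(a,z)=a^TGa-(a+z)^TG(a+z).$$

Thus $\nu=\lambda\delta$. We will twice use the elementary bound

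$$\inf_{0<t\le1}(x/t+yt)\le x+2\sqrt{xy}\qquad(x,y\ge0).\tag{6}$$

The next theorem says that an iteration gains $\nu$, and that $\nu$ limits the gain of every simple step, including steps outside $U$.

**Theorem 1.** *We have $\Phi_n(M^{k+1})\le\Phi_n(X)-\nu$. Moreover:*

*(i) $-\langle G,Z\rangle\le\nu+2\lambda\|Z\|_F$ for every admissible $Z$;*

*(ii) $G\succeq-2\lambda I$;*

*(iii) for all $\alpha\in\{\alpha_1,\dots,\alpha_J\}$, $a\in\operatorname{range}X$ and $z\in\mathbb R^d$,*

$$g(a,z)\le\nu\Big(w(a)+\frac{|a|^2+|z|^2}{\alpha}\Big)+5L\alpha|z|^2.$$

**Proof:** The first claim holds because $\Phi_n$ satisfies Eq (2) with constant $2L$.

(i) For $0<t\le1$ the step $tZ$ is admissible, so $-\langle G,Z\rangle\le\nu/t+tL\|Z\|_F^2$. Apply Eq (6).

(ii) The step $tvv^T$ is admissible for every $t\ge0$. Hence $-t\,v^TGv-Lt^2\le\nu$ for all such $t$, which gives $-v^TGv\le2\lambda$.

(iii) Put $a=R_\alpha q$ and $z=\sqrt\alpha\,p$. The quadratic form of $H_\alpha$ at $(q,p)$ equals $g(a,z)-5L\alpha|z|^2$. Also, $R_\alpha$ has the same range as $X$, and

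$$\min\{|q|^2:R_\alpha q=a\}=a^T(R_\alpha R_\alpha^T)^\dagger a=w(a)+|a|^2/\alpha.$$

It therefore suffices to show that the largest eigenvalue $\theta$ found in Step 3 is at most $\nu$.

For its unit eigenvector we have $w(a)\le1$, so $aa^T\preceq X$, and we have $|a|^2+|z|^2\le\alpha$. Since $a,z\in U$, the step $Z=(a+z)(a+z)^T-aa^T$ is admissible. By Eq (3), $\|Z\|_F^2\le|z|^2|2a+z|^2\le5\alpha|z|^2$. Hence $\nu\ge g(a,z)-5L\alpha|z|^2=\theta$. □

### Convergence of ANGO

Fix any $Y\in\Omega$ such that $Y-M^0$ has at most $s$ negative eigenvalues, and let $\Delta=\|Y-M^0\|_*$. Put $D=X-M^0$, let $E$ attain the minimum in Eq (4), and define

$$\xi=\|E\|_*+\sqrt s\,\|D-E\|_F.$$

Since $1\le s\le n$, the triangle and Cauchy-Schwarz inequalities give

$$\|D\|_F\le\xi\le2\sqrt{n\psi_n(D)/L}.\tag{7}$$

To reach $Y$ from $M^0$, only a part of $M^0$ of rank $s$ has to be removed. The difficulty is that this need not remain true from $X$, because every iteration modifies new directions. The following lemma finds a low-rank part of $X$ that can play the same role.

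**Lemma 3.** *There are PSD matrices $M_1\preceq M^0$ and $C\preceq X_1\preceq X$ with the following properties.*

*(a) $Y_1:=Y-M^0+M_1$ is PSD.*

*(b) $M_1$ has rank $r\le2Js$, and its positive eigenvalues lie in $[m,\alpha_J)$. Also $\operatorname{rank}X_1\le r$, $\operatorname{rank}C\le s$ and $C\preceq M_1$.*

*(c) $X_1-M_1$ and $C-M_1$ are supported on $U$.*

*(d) $\eta:=\|X_1-M_1\|_*\le5\sqrt J\,\xi$.*

**Proof:** Two PSD matrices can be diagonalized by one congruence. Write $M^0=\sum_i\mu_it_it_i^T$ and $Y=\sum_iy_it_it_i^T$ for a basis $(t_i)$. By Sylvester's law of inertia, at most $s$ indices have $y_i<\mu_i$. The sum $M_-$ of $\mu_it_it_i^T$ over these indices satisfies $M^0-Y\preceq M_-\preceq M^0$. So the range $V$ of $S^\dagger M_-S^\dagger$ lies in the range of $S$, has dimension at most $s$, and satisfies $M^0-Y\preceq SP_VS$.

Let $A=M_U^{1/2}$ and $B=(M_U+D)^{1/2}$, which exists by Lemma 2. Both are supported on $U$. Take the polar decomposition $S\Pi=AO$, where $O$ is a partial isometry from the range of $\Pi$ onto the range of $A$. Then $SO^T=A$.

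The positive eigenvalues of $A^2$ are those of $\Pi M^0\Pi$, so they lie in $[m,\alpha_J)$. For $1\le j\le J$ let $\sigma_j=2^{j-1}\sqrt m$, let $P_j$ be the spectral projector of $A$ for $[\sigma_j,2\sigma_j)$, and let $Q_j$ be the projector onto $P_jOV$. Put $Q=\sum_{j=1}^JQ_j$, and let $Q_0$ be the projector onto $(I-\Pi)V$. Then

$$P=O^TQO+Q_0$$

is a projector of rank $r=\operatorname{rank}Q+\operatorname{rank}Q_0\le(J+1)s$. Its range contains $V$ and lies in the range of $S$. Define

$$C=SQ_0S,\qquad M_1=SPS=AQA+C,\qquad X_1=BQB+C.$$

Since $C\preceq M^0-M_U$, we have $X_1\preceq B^2+M^0-M_U=X$. Property (a) follows from $P\succeq P_V$. Properties (b) and (c) follow from the definitions, because $M_1$ has the same positive eigenvalues as $PM^0P$.

To prove (d), put $K=B-A$. Then

$$X_1-M_1=KQA+AQK+KQK,\qquad BK+KA=D.$$

The second identity shows that $e^{-tB}KP_je^{-tA}$ has derivative $-e^{-tB}DP_je^{-tA}$ in $t$. Integrating and multiplying by $Q_jA$ gives

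$$KQ_jA=\int_0^\infty e^{-tB}DP_j\,\big(e^{-tA}Q_jA\big)\,dt.$$

The factor in parentheses has rank at most $s$ and spectral norm at most $2\sigma_je^{-t\sigma_j}$. Splitting $D=E+(D-E)$, we obtain

$$\|KQ_jA\|_*\le2\big(\|EP_j\|_*+\sqrt s\,\|(D-E)P_j\|_F\big).$$

Every unit vector $u$ satisfies $\sum_j|P_ju|\le\sqrt J$, so the eigendecomposition of $E$ gives $\sum_j\|EP_j\|_*\le\sqrt J\|E\|_*$. By Cauchy-Schwarz, $\sum_j\|(D-E)P_j\|_F\le\sqrt J\|D-E\|_F$. Hence $\|KQA\|_*=\|AQK\|_*\le2\sqrt J\,\xi$.

For the last term we use the argument of Powers and Størmer [12]. If $Ku=\beta u$ with $|u|=1$, then $u^TDu=\beta\,u^T(A+B)u$ and $|\beta|\le u^T(A+B)u$. Thus $\beta^2\le|u^TDu|$. Now $\|KQK\|_*=\operatorname{tr}(QK^2)$ is at most the sum of the $\operatorname{rank}Q\le Js$ largest eigenvalues of $K^2$. For the corresponding orthonormal eigenvectors $u_l$ of $K$,

$$\|KQK\|_*\le\sum_l|u_l^TDu_l|\le\|E\|_*+\sqrt{Js}\,\|D-E\|_F\le\sqrt J\,\xi.$$

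Adding the three terms proves (d). □

We can now bound the linearized gap to $Y$ by the progress of one iteration.

**Lemma 4.** $\ \langle G,X-Y\rangle\le17Js\,\nu+16\lambda\Delta+122\lambda\sqrt J\,\xi.$

**Proof:** *Case 1: $\delta\le\alpha_J$.* Put $X'=M^0-M_1+X_1\in\Omega$, so that

$$X-Y=(X-X')+(X_1-Y_1).$$

The step $X'-X=(X_1-M_1)-D$ is admissible. Theorem 1(i) and Eq (7) give

$$\langle G,X-X'\rangle\le\nu+2\lambda(\eta+\xi).\tag{8}$$

Apply Lemma 1 to $X_1$ and $Y_1$, and note that $\|Y_1-X_1\|_*\le\Delta+\eta$. Consider one resulting pair $(a,b)$, for which $a\in\operatorname{range}X_1\subseteq\operatorname{range}X$. Write $z=b-a$, $w=w(a)$ and $e=(mw-|a|^2)_+$. We claim that

$$g(a,z)\le7\nu w+\frac{\nu|a|^2}{\alpha_J}+5\lambda e+16\lambda\|bb^T-aa^T\|_*.\tag{9}$$

If $a=0$, this follows from Theorem 1(ii). Otherwise $w>0$. Let $\alpha$ be the smallest $\alpha_j$ that is at least $\max\{\delta,|a|^2/w\}$, or $\alpha_J$ if there is none. Then $\delta\le\alpha\le4\max\{m,\delta,|a|^2/w\}$. With $\omega=w+|a|^2/\alpha$, this choice gives

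$$\nu/\alpha\le\lambda,\qquad\omega\le2w+|a|^2/\alpha_J,\qquad\alpha\omega\le5|a|^2+4(e+\delta w).$$

For $0<t\le1$ we have $t\,g(a,z)=g(a,tz)-t(1-t)z^TGz$. Parts (ii) and (iii) of Theorem 1 therefore imply

$$g(a,z)\le\nu\omega/t+5L\alpha t|z|^2+2\lambda|z|^2.$$

By Eq (6), $g(a,z)\le\nu\omega+2\lambda\sqrt{5\alpha\omega}\,|z|+2\lambda|z|^2$. Furthermore,

$$2\sqrt{5\alpha\omega}\,|z|\le10|a||z|+2\sqrt{20(e+\delta w)}\,|z|\le10|a||z|+5(e+\delta w)+4|z|^2.$$

Since $a^Tb\ge0$, we have $|a+b|\ge\max\{|a|,|z|\}$. By Eq (3), both $|a||z|$ and $|z|^2$ are at most $\|bb^T-aa^T\|_*$. This proves Eq (9).

We next sum Eq (9) over the pairs. Since $X_1\preceq X$,

$$\sum_iw_i=\operatorname{tr}(X^\dagger X_1)\le\operatorname{rank}X_1\le r,\qquad\sum_i|a_i|^2=\operatorname{tr}X_1\le r\alpha_J+\eta.$$

The same ordering gives $w_i\le a_i^TX_1^\dagger a_i$, so $e_i\le a_i^T(mX_1^\dagger-I)_+a_i$. Let $\operatorname{eig}_l$ denote the $l$-th largest eigenvalue. Lemma 3(b) and Mirsky's eigenvalue inequality yield

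$$\sum_ie_i\le\sum_{l\le\operatorname{rank}X_1}\big(m-\operatorname{eig}_l(X_1)\big)_+\le\sum_l|\operatorname{eig}_l(M_1)-\operatorname{eig}_l(X_1)|\le\eta.$$

Using $\nu/\alpha_J\le\lambda$, we conclude that

$$\langle G,X_1-Y_1\rangle\le8r\nu+16\lambda\Delta+22\lambda\eta.$$

Adding Eq (8) and using $r\le2Js$ and $\eta\le5\sqrt J\,\xi$ finishes this case.

*Case 2: $\delta>\alpha_J$.* Now $\operatorname{tr}M_1\le r\delta$. Put $X'=M^0-M_1+C\in\Omega$, so that $X-Y=(X-X')+C-Y_1$. The step $X'-X$ is admissible and has Frobenius norm at most $r\delta+\xi$. Parts (i) and (ii) of Theorem 1 give

$$\langle G,X-X'\rangle\le\nu+2r\nu+2\lambda\xi,\qquad-\langle G,Y_1\rangle\le2\lambda\operatorname{tr}Y_1\le2\lambda\Delta+2r\nu.$$

Write $C=\sum_ia_ia_i^T$ and apply part (iii) with $z=-a_i$ and $\alpha=\alpha_J$. We have $\operatorname{tr}(X^\dagger C)\le s$, $\operatorname{tr}C\le s\alpha_J$ and $L\alpha_J^2\le\nu$, so

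$$\langle G,C\rangle\le s\nu+(2\nu/\alpha_J+5L\alpha_J)\,s\alpha_J\le8s\nu.$$

The total is $(1+4r+8s)\nu+2\lambda\Delta+2\lambda\xi$, which is within the stated bound. □

The main result follows.

**Theorem 2.** *Let $F$ satisfy Eq (2) and let $M^0\in\Omega$. Let $Y\in\Omega$ be any matrix such that $Y-M^0$ has at most $s$ negative eigenvalues. Then for every $k\ge0$ the iterate of Algorithm 1 satisfies $M^k\in\Omega$, $\operatorname{rank}(M^k-M^0)\le3k$ and*

$$F(M^k)-F(Y)\le\frac{8cJ\,L\,\|Y-M^0\|_*^2}{(k-k_0)_++2cJs}+\exp\Big(-\frac{\min\{k,k_0\}}{cJs}\Big)\big(F(M^0)-F(Y)\big)_+.\tag{10}$$

**Proof:** Feasibility and the rank bound were noted after Algorithm 1. Let $h_k=\Phi_{n_k}(M^k)-F(Y)$. Then $F(M^k)-F(Y)\le h_k$, with equality at $k=0$.

Fix an iteration and write $\psi=\psi_n(D)$. Homogeneity gives $\langle\nabla\psi_n(D),D\rangle=2\psi$. Convexity gives

$$\langle\nabla\psi_n(D),D-2(Y-M^0)\rangle\ge\psi-2L\Delta^2/n.$$

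We average these two relations and use the convexity of $F$ to obtain

$$\langle G,X-Y\rangle\ge h_k+\psi/2-L\Delta^2/n.$$

On the other hand, Eq (7) and the inequality of arithmetic and geometric means give

$$16\lambda\Delta\le64n\nu+\frac{L\Delta^2}{n},\qquad122\lambda\sqrt J\,\xi\le244\sqrt{Jn\nu\psi}\le\frac\psi2+29768\,Jn\nu.$$

Since $s\le n$, Lemma 4 now implies $h_k\le cJn\nu+2L\Delta^2/n$.

Put $\gamma_k=1/(cJn_k)\in(0,1)$. By Theorem 1 and $\Phi_{n_{k+1}}\le\Phi_{n_k}$,

$$h_{k+1}\le h_k-\nu\le(1-\gamma_k)h_k+2\gamma_kL\Delta^2/n_k.$$

The schedule satisfies $n_{k+1}\le n_k(1+\gamma_k/2)$, so

$$\frac{4(1-\gamma_k)+2\gamma_k}{n_k}=\frac{4(1-\gamma_k/2)}{n_k}\le\frac4{n_{k+1}}.$$

Induction gives

$$h_k\le\frac{4L\Delta^2}{n_k}+(h_0)_+\prod_{i<k}(1-\gamma_i).$$

Finally, $\gamma_i=1/(cJs)$ for $i\le k_0$, which proves Eq (10). □

Take $Y=M^*$, $0<\epsilon<h_0$ and $k_0=\lceil cJs\ln(2h_0/\epsilon)\rceil$. The error is then at most $\epsilon$ after

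$$k_0+\Big\lceil\frac{16cJ\,L\,\|M^*-M^0\|_*^2}{\epsilon}\Big\rceil\tag{11}$$

iterations. The algorithm does not need to know the distance. The hypothesis on $s$ holds whenever $s$ is at least the smaller of $\operatorname{rank}M^0$ and $\operatorname{rank}(Y-M^0)$. Since $Y$ need not be optimal, Theorem 2 also covers problems with unbounded level sets or without a minimizer.

For $M^0=0$ we may take $s=J=1$. Eq (2) and $\langle\nabla F(M^*),M^*\rangle=0$ give $h_0\le\frac L2(\operatorname{tr}M^*)^2$. Hence Eq (10) at $k=2k_0$ is $\mathcal O(L(\operatorname{tr}M^*)^2/k)$, the rate of [1].

At the price of a logarithmic factor, the hypothesis on negative eigenvalues can be replaced by one that follows from the distance alone when $M^0$ is positive definite.

**Corollary 1.** *Let $M^*$ be a minimizer, $\Delta=\|M^*-M^0\|_*$ and $\rho=\operatorname{rank}\nabla F(M^*)$. If $s\ge2\rho$, then for $k\le k_0$,*

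$$F(M^k)-F(M^*)\le\frac{17L\Delta^2}{s}+e^{-k/(cJs)}\big(F(M^0)-F(M^*)\big).$$

*If $M^0\succeq mI$, then $\rho\le\Delta/m$. In that case a suitable choice of $s$ and $k_0$ gives error $\epsilon$ in $\mathcal O\big(J(1+\Delta/m+L\Delta^2/\epsilon)\log(2h_0/\epsilon)\big)$ iterations, with no assumption on any rank.*

**Proof:** Let $N=\nabla F(M^*)$. Optimality gives $N\succeq0$ and $NM^*=0$. Write $(M^0-M^*)_+=D_1+D_2$, where $D_1$ collects the $s-\rho$ largest eigencomponents. Then $\|D_2\|_F^2\le\Delta^2/(s-\rho)\le2\Delta^2/s$.

Let $P$ be the projector onto $\ker N$, and put $Y=M^*+PD_2P\in\Omega$. By Eq (2), $F(M^*)\le F(Y)\le F(M^*)+L\Delta^2/s$. Also $\|Y-M^0\|_*\le2\Delta$. The quadratic form of $Y-M^0$ is nonnegative on $\ker N\cap\ker D_1$, which has codimension at most $s$. Theorem 2 therefore applies to $Y$ and gives the displayed bound.

If $M^0\succeq mI$, then $m\rho\le\langle I-P,M^0-M^*\rangle\le\Delta$. Take $s=1+\lceil\max\{2\Delta/m,\,34L\Delta^2/\epsilon\}\rceil$ and $k=k_0=\lceil cJs\ln(2h_0/\epsilon)\rceil$. □

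## 3. Computational Aspects

We assume that $M^0$ is given in spectral form, as is natural when it is diagonal, of low rank, or a low-rank modification of a multiple of $I$. The algorithm stores an orthonormal basis of $U_k$ and the coordinates of $M^k-M^0$ in that basis.

### 3.1. The Subspace Step

By Lemma 2, Step 5 is

$$M^{k+1}=M^0-M_U+\Big(M_U+D-\frac1{2L}P_UGP_U\Big)_+.$$

This takes $\dim U\le3(k+1)$ products with $G$ and one eigendecomposition of order $\dim U$. The range of $\Pi$ is $S^\dagger(U\cap\operatorname{range}S)$, so $M_U$ is also obtained from thin matrices.

The penalty has gradient $L(D-E)$. Here $E$ results from soft thresholding the eigenvalues $d_i$ of $D$ at the level $t$ that solves $nt=\sum_i(|d_i|-t)_+$.

### 3.2. Computing the Leading Eigenvectors

No square root of the iterate is needed in Eq (5). With $\Pi$ and $M_U$ formed for $U_k$, one can take

$$R_\alpha=(I+X/\alpha)^{-1}\big[\,S(I-\Pi)\ \big|\ (M_U+D)^{1/2}\ \big|\ X/\sqrt\alpha\,\big].$$

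The inverse is applied by the Woodbury formula. A product with $H_\alpha$ then uses two products with $G$, so the Lanczos method is applicable. As in [1], our analysis treats the eigenvectors as exact.

If $M^0$ has extremely small positive eigenvalues, one can start from $M^0+mI$ and compare with $Y+mI$. This preserves $\Delta$ and $s$, makes $J$ logarithmic in $\operatorname{eig}_1(M^0)/m$, and adds at most $m\operatorname{tr}\nabla F(Y)+Ldm^2/2$ to the error.

## 4. Connections to Existing Work

1. *Connection with bilateral methods.* BILGO [1], Laue's hybrid algorithm [2] and conic descent [3, 4] rescale the iterate and add a rank-one matrix. Their bounds measure the solution from the origin. The recent unbounded Frank-Wolfe framework of Aguirre, Monteiro and Sujanani [5] accepts any initial point, but its bound involves the largest norm on the initial sublevel set, which is never below the norm of $M^*$. Step 2 of ANGO is the eigenvector step of these methods. For $M^0=0$ they have cheaper iterations and much smaller numerical constants, and [3, 4] need smoothness only in the trace norm.

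2. *Connection with local oracles.* Garber and Hazan [13] localize the linear oracle on polytopes. Among sublinear rates, the closest result we know is that of Garber and Wolf [14]. Their bound is $\mathcal O(L(D_*^2+D_0^2)/k)$, where $D_0$ is the diameter of the initial level set and $D_*$ is the diameter of a set of extreme points whose hull contains the solutions. On the spectrahedron of trace $\tau$, extreme points with mean $M^*$ have variance $\tau^2-\|M^*\|_F^2$. So $D_*$ is of order $\tau$ unless $M^*$ is nearly of rank one, however good the start is.

3. *Connection with block and pairwise methods.* Block methods [6] compute at least $\operatorname{rank}M^*$ eigenvectors per iteration. The idea of exchanging one rank-one component for another appears in Garber's pairwise steps [7, 8]. The methods of [7, 9] converge linearly under quadratic growth and strict complementarity, and [8] removes the complementarity assumption. Without growth, the bound in [8] depends on the diameter of the spectrahedron. Theorem 2 does not give a linear rate, but it needs neither growth nor a solution of low rank.

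4. *Connection with greedy selection.* Correcting the iterate on the span of the chosen vectors follows Shalev-Shwartz, Gonen and Shamir [15], although we take only one projected step there. Dimension-free rates in the $\ell_1$ geometry are known for constrained greedy coordinate descent [16]. Coordinates can be changed independently, whereas the components of a PSD matrix cannot. Lemmas 1 and 3 address this difference.

5. *Connection with couplings of pure states.* Beatty and Stilck França [17] define distances by pairing rank-one decompositions of two density matrices. Lemma 1 concerns pairings of this kind, except that paired vectors may have different lengths.

## 5. Application to Metric Learning

The kernel target alignment model studied in [1] regularizes the metric toward the identity. Let the rows of $\Gamma\in\mathbb R^{\ell\times d}$ be samples of length at most one, and let $\Lambda\in\{0,1\}^{\ell\times\ell}$ be the label kernel. With the loss averaged over pairs and weighted by $\beta>0$, the objective is

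$$F(M)=\|M-I\|_F^2+\frac\beta{\ell^2}\|\Gamma M\Gamma^T-\Lambda\|_F^2.$$

It satisfies Eq (2) with $L=2+2\beta$, and $F(M^*)\le F(I)\le4\beta$. So the residual $\Xi=\Gamma M^*\Gamma^T-\Lambda$ has $\|\Xi\|_F\le2\ell$. The optimality condition reads $M^*=(I-\beta\ell^{-2}\Gamma^T\Xi\Gamma)_+$, and Hölder's inequality for Schatten norms gives

$$\|M^*-I\|_*\le\beta\ell^{-2}\|\Gamma^T\Xi\Gamma\|_*\le\beta\ell^{-2}\|\Xi\|_F\|\Gamma\Gamma^T\|_F\le2\beta.$$

Start ANGO at $M^0=I$, so that it uses two leading eigenvectors per iteration. By Corollary 1, its iteration count depends only on $\beta$ and $\epsilon$, and not on $d$ or $\ell$. In contrast, $\operatorname{tr}M^*\ge d-2\beta$, so the bounds of [1, 3, 4] are of order $d^2/k$ for fixed $\beta$. Indeed, the $k$-th iterate of BILGO has rank at most $k$, so its error is at least $d-k-4\beta$.

## 6. Lower Bounds

Part (a) below is the usual sparse approximation argument, translated to $M^0$.

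**Proposition 1.** *Let $L,\Delta,h_0>0$, and let $r$ and $s$ be positive integers. In each part there is a function $F$ satisfying Eq (2), with minimizer $M^*$, that has the stated property.*

*(a) Let $d\ge2r$ and let $M^0\in\Omega$ be arbitrary. Then $M^*\succeq M^0$, $\|M^*-M^0\|_*=\Delta$, and every $X$ with $\operatorname{rank}(X-M^0)\le r$ has error at least $L\Delta^2/(8r)$.*

*(b) Let $d\ge s$ and let $M^0$ be $\Delta/s$ times a projector of rank $s$. Then $M^*=0$, the initial error is $h_0$, and every $X\in\Omega$ with $\operatorname{rank}(X-M^0)\le r$ has error at least $(1-r/s)h_0$.*

*(c) The matrix $M^*-I$ has rank one and trace norm one. Every $X$ obtained from $0$ or $I$ by at most $d-2$ updates $M\leftarrow\alpha M+\beta vv^T$ with $\alpha,\beta\ge0$ has error at least $L/4$.*

**Proof:** (a) Take $M^*=M^0+\frac\Delta{2r}P$ for a projector $P$ of rank $2r$, and $F(X)=\frac L2\|X-M^*\|_F^2$. By the Eckart-Young theorem, $F(X)\ge\frac L2\,r\,(\Delta/2r)^2$.

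(b) Take $F(X)=(h_0/\Delta)\operatorname{tr}X$. The matrices $X$ and $M^0$ agree on a subspace of the range of $M^0$ of dimension at least $s-r$. Since $X\succeq0$, we get $\operatorname{tr}X\ge(s-r)\Delta/s$.

(c) Take $M^*=I-uu^T$ with $|u|=1$, and $F(X)=\frac L2\|X-M^*\|_F^2$. The iterate is $tI$ plus a PSD matrix of rank at most $d-2$, so its two smallest eigenvalues equal $t$. Those of $M^*$ are $0$ and $1$. The Hoffman-Wielandt inequality gives $F(X)\ge\frac L2(t^2+(1-t)^2)\ge L/4$. □

By (a) and (b), any method whose $k$-th iterate differs from $M^0$ in rank $\mathcal O(k)$ needs on the order of $L\Delta^2/\epsilon+s$ iterations in the worst case, for large $d$ and $\epsilon\le h_0/2$. Eq (11) matches this up to the factors $J$ and $\log(h_0/\epsilon)$. On the instance in (c), bilateral updates keep a constant error for $d-2$ iterations, whereas ANGO started at $I$ has error $\mathcal O(L/k)$ at $k=2k_0$ in every dimension.

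## 7. Conclusions and Future Work

We have shown that leading eigenvectors suffice for an $\mathcal O(1/k)$ rate on the PSD cone whose constant is set by the trace-norm distance from the starting point to the solution. The result uses the same assumption on $F$ as the convergence theorem of BILGO, recovers its order at $M^0=0$, and remains dimension-free for solutions of full rank.

Three questions remain. First, our lower bounds do not show that the logarithmic factors are necessary. Second, the constant $c$ is large and we have made no experiments, so a practical version would need an adaptive rule for $n_k$. Third, it would be useful to replace the subspace step, whose cost grows with $k$, by a search over a fixed number of coefficients.

## References

[1] Z. Hao, G. Yuan, B. Ghanem, BILGO: Bilateral greedy optimization for large scale semidefinite programming, Neurocomputing 127 (2014).

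[2] S. Laue, A hybrid algorithm for convex semidefinite optimization, in: ICML, 2012.

[3] J. C. Duchi, O. Hinder, A. Naber, Y. Ye, Conic descent and its application to memory-efficient optimization over positive semidefinite matrices, in: NeurIPS, 2020.

[4] B. Li, G. B. Giannakis, Conic descent redux for memory-efficient optimization, arXiv:2308.07343, 2023.

[5] J. M. Aguirre, R. D. C. Monteiro, A. Sujanani, A low-rank augmented Lagrangian Frank-Wolfe-based method for SDPs with unbounded feasible regions, arXiv:2611.10812, 2026.

[6] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li, Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls, in: NIPS, 2017.

[7] D. Garber, A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron, arXiv:2503.01441, 2025.

[8] D. Garber, Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity, arXiv:2608.09569, 2026.

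[9] H. Qi, H. Wang, L. Zhang, Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle, arXiv:2609.08522, 2026.

[10] P. R. Halmos, Two subspaces, Transactions of the American Mathematical Society 144 (1969) 381–389.

[11] W. N. Anderson, G. E. Trapp, Shorted operators II, SIAM Journal on Applied Mathematics 28 (1975) 60–71.

[12] R. T. Powers, E. Størmer, Free states of the canonical anticommutation relations, Communications in Mathematical Physics 16 (1970) 1–33.

[13] D. Garber, E. Hazan, A linearly convergent conditional gradient algorithm with applications to online and stochastic optimization, arXiv:1301.4666, 2013.

[14] D. Garber, N. Wolf, Frank-Wolfe with a nearest extreme point oracle, in: COLT, 2021.

[15] S. Shalev-Shwartz, A. Gonen, O. Shamir, Large-scale convex minimization with a low-rank constraint, in: ICML, 2011.

[16] S. P. Karimireddy, A. Koloskova, S. U. Stich, M. Jaggi, Efficient greedy coordinate descent for composite problems, in: AISTATS, 2019.

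[17] E. Beatty, D. Stilck França, Order $p$ quantum Wasserstein distances from couplings, arXiv:2402.16477, 2024.
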